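# Pure Jump Trade-Off Curves in Mixed Risk-Neutral/Minimax Control with Generic Discounted Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the least expected discounted cost of a finite-state Markov Decision Process (MDP) as a function of a bound on the worst-case cost. Take any partially observed MDP and any discount factor, and perturb the price of each control at each time by independent uniform noise of arbitrarily small amplitude. We show that the resulting function is almost surely the sum of its jumps, although it may be strictly decreasing on an interval. Time-invariant perturbations do not suffice in general. The conclusion does hold for almost all time-invariant costs if the state is observed and the discount factor compounded over the shortest cycle is below 1/2. In both settings, for almost every bound on expected cost, the least worst-case cost is attained exactly by a finite horizon policy followed by minimax control.

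**Key Words:** Markov Decision Processes, Minimax Control, Constrained Control, Smoothed Analysis, Singular Functions

## 1 Introduction

A standard way to balance two control objectives is to bound one and optimize the other. When both are expected costs and policies may randomize, the optimal value is convex in the bound, and a Lagrange multiplier gives the rate at which one objective is exchanged for the other [1]. In the mixed risk-neutral/minimax formulation of Coraluppi and Marcus [7], the expected cost (*performance*) is minimized subject to a bound $\eta$ on the worst-case cost (*robustness*). They propose the resulting family of controllers as a design tool and show that the optimal performance $V(\eta)$ is monotonic. In this work we ask at what rate this family exchanges robustness for performance.

On a finite horizon $V$ is a step function. On the infinite horizon it is a limit of ever finer step functions, and such a limit can be a straight line (Example 1). We show that this is exceptional. After an arbitrarily small random, time-varying perturbation of the control prices, $V$ almost surely has neither an absolutely continuous nor a singular continuous part. The marginal price of robustness is then zero for almost every $\eta$, and the performance levels of the whole family form a set of measure zero.

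Expected and worst-case objectives have since been combined for mean-payoff and shortest path problems [5] and for running budget constraints [13]. The closest later work is [6], which treats the discounted, partially observed problem. It characterizes the feasible policies through the remaining budget and examines the trade-off numerically. The geometry of trade-offs among several expectations is studied in [12]. We know of no earlier result on the continuous part of $V$.

Random perturbations are used in [3] and [4] to count efficient solutions and to separate optimal from suboptimal solutions of finite binary programs, and in [11] to analyze deterministic games. We borrow from this work the device of varying one coefficient with the others fixed. Its bounds do not apply here, because the horizon is infinite, each price is shared by exponentially many branches of a policy, and the constraint is a maximum over those branches.

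Section 2 defines the trade-off curve. Section 3 proves the pure jump property, first under partial observation with random prices, and then under full observation with almost all time-invariant costs and a restriction on the discount factor. Section 4 derives exact counterparts of the $\epsilon$-optimal finite horizon construction in [7].

## 2 The Trade-Off Curve

The state, control and observation spaces $X$, $U$, $Y$ are finite. The transition matrices, observation matrices and initial distribution are as in [7]. The cost at time $k$ is

$$\beta^k\,[\,c_k(x_k,u_k)+t_k(u_k)\,],\qquad 0<\beta<1. \tag{1}$$

We call $c_k$ the *base cost* and $t_k(u)$ the *price* of $u$. Units are chosen so that $0\le c_k\le 1-\alpha$ and $0\le t_k\le\alpha$, and we put $B=1/(1-\beta)$. The infinite horizon model of [7] has $c_k=c$ and $\alpha=0$.

In the *random price model*, $\alpha>0$, the base costs are arbitrary, and the prices are independent and uniform on $[0,\alpha]$. They are drawn once and are known to the designer. "Almost surely" refers to this draw.

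A trajectory is *possible* if each of its finite initial segments has positive probability. Let $J(\mu)$ be the expected total cost of a policy $\mu$, and let $\bar J(\mu)$ be the supremum of the total cost over possible trajectories. The *trade-off curve* is

$$V(\eta)=\min\{J(\mu):\bar J(\mu)\le\eta\}.$$

A randomized policy is a mixture of deterministic ones, almost all of which obey the same worst-case bound. We therefore use deterministic policies. They form a compact set on which $J$ and $\bar J$ are continuous, so all minima below are attained.

We recall the dynamic programming equations of [7] and [6] in a convenient form. A *history* of length $k$ is a sequence $w=(u_0,y_1,\dots,u_{k-1},y_k)$ whose observations have probability $p(w)>0$ under its controls. Its initial segment of length $j$ is $w_j$. Let $\pi_w$ be the conditional distribution of $x_k$. Let $s(w)$ be the largest discounted base cost accumulated before time $k$ on a possible trajectory that agrees with $w$.

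For a continuation policy $\mu$, let $\beta^kJ_w(\mu)$ be the conditional expected cost from time $k$ on. Let $s(w)+\beta^k\bar J_w(\mu)$ be the worst-case total cost given $w$, omitting the prices paid before time $k$. Both $J_w$ and $\bar J_w$ lie in $[0,B]$. If $\mu$ starts with $u$, then

$$\bar J_w(\mu)=t_k(u)+\max_y\,[\,d(w,u,y)+\beta\bar J_{wuy}(\mu)\,], \tag{2}$$

where $d(w,u,y)=\beta^{-k}[s(wuy)-s(w)]\le1-\alpha$ does not depend on the prices.

Put $h_w=\min_\mu\bar J_w(\mu)$. For a *budget* $b$, let $V_w(b)=\min\{J_w(\mu):\bar J_w(\mu)\le b\}$, with $V_w(b)=\infty$ if $b<h_w$. Let $F_w(u,b)$ be the same minimum over policies starting with $u$. Then $V_w=\min_uF_w(u,\cdot)$ and

$$F_w(u,b)=t_k(u)+\pi_w\cdot c_k(\cdot,u)+\beta\sum_y\frac{p(wuy)}{p(w)}V_{wuy}(b_y), \tag{3}$$

$$b_y=\frac{b-t_k(u)-d(w,u,y)}{\beta}. \tag{4}$$

These functions depend only on the prices at times $k$ and later. Raising $t_k(u)$ by $\sigma$ translates the graph of $F_w(u,\cdot)$ by $(\sigma,\sigma)$ and leaves $F_w(u',\cdot)$ unchanged for $u'\ne u$. Also, $b\ge B$ implies $b_y\ge b$.

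The function $V_w$ is nonincreasing, right continuous, and constant on $[B,\infty)$. Let $D_w$ be the measure $-dV_w$ on $(h_w,\infty)$, whose total mass is at most $B$, and let $\nu_w$ be its nonatomic part. We call $V_w$ a *pure jump function* if $\nu_w=0$. The total mass of $\nu_w$ is the Lebesgue measure of the range of $V_w$. For the empty history we denote this mass by $\nu^*$ and drop the subscript $w$.

**Example 1.** Take two equally likely absorbing states, no observations, and $U=\{0,1\}$. Let $c(1,0)=0.8$, $c(1,1)=0.9$, $c(2,0)=0.4$ and $c(2,1)=0.1$, with no prices. Writing $\xi=\sum_k\beta^ku_k$, we have

$$\bar J=0.8B+0.1\xi,\qquad J=0.6B-0.1\xi .$$

If $\beta\ge1/2$, then $\xi$ takes every value in $[0,B]$, so $V$ decreases along a straight line. The same is true for all nearby time-invariant costs. Thus time-invariant perturbations cannot remove the continuous part in general.

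## 3 Structure of the Trade-Off Curve

We will use the area formula [8]: for a Lipschitz function $\psi$ on the line and a measurable set $A$,

$$\int\#\{\tau\in A:\psi(\tau)=t\}\,dt=\int_A|\psi'(\tau)|\,d\tau. \tag{5}$$

In particular, for almost every $t$, the derivative $\psi'$ exists and is nonzero at every point of $\psi^{-1}(t)$. Also, $\psi'=0$ almost everywhere on the preimage of a null set.

### 3.1 Thresholds and Cells

Fix a history $w$ and define

$$G_u(\tau)=\min_{\mu\text{ starting with }u}\ \max\{\bar J_w(\mu),\,J_w(\mu)+\tau\}.$$

Each $G_u$ is nondecreasing and 1-Lipschitz. For $b\ge h_w$ put $\tau(b)=b-V_w(b)$, which is strictly increasing in $b$ and at least $-B$.

An optimal policy for the budget $b$ shows that $\min_uG_u(\tau(b))\le b$. Conversely, if $G_u(\tau(b))\le b$, then some policy starting with $u$ has $\bar J_w\le b$ and $J_w\le V_w(b)$. That policy is optimal, and $G_u(\tau(b))=b$.

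We therefore obtain an optimal *rule* by selecting at $b$ the first control, in a fixed order, that minimizes $G_u(\tau(b))$. A *threshold* of $w$ is a budget in $(h_w,\infty)$ at which the rule is not locally constant. The differences $G_u-G_{u'}$ are constant for $\tau\ge B$. Hence all thresholds are at most $2B$, and their number is at most the total number of zeros of these differences in $[-B,B]$.

**Lemma 1 (Thresholds).** Consider a history $w$ of length $k$ in the random price model.

(a) Given the prices after time $k$, the expected number of thresholds of $w$ is at most $|U|^2B/\alpha$.

(b) Fix controls $u\ne u'$, an interval $A$, and all prices except $t=t_k(u')$. The set of $t$ for which the rule selects $u$ at some $b\in A$ and $u'$ at some larger $b'\in A$ has measure at most $|A|$.

*Proof.* Write $G_{u'}=t+G^0$. The function $\psi=G_u-G^0$ is 1-Lipschitz and does not depend on $t$. The zeros of $G_u-G_{u'}$ are the solutions of $\psi(\tau)=t$. Applying (5) on $[-B,B]$ and summing over unordered pairs gives (a).

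In (b) we have $\psi(\tau(b))\le t\le\psi(\tau(b'))$. For almost every $t$ there is then a point $\tau\in[\tau(b),\tau(b')]$ with $\psi(\tau)=t$ and $\psi'(\tau)>0$. At this point

$$b=G_u(\tau(b))\le G_u(\tau)=G_{u'}(\tau)\le G_{u'}(\tau(b'))=b',$$

so $\tau\in G_u^{-1}(A)$. Since $\psi'\le G_u'$, formula (5) bounds the measure of these $t$ by $\int_{G_u^{-1}(A)}G_u'\le|A|$. □

Suppose now that every history has finitely many thresholds, as is almost surely true in the random price model. We follow intervals of budgets through time.

A *cell* of generation $k$ is a pair $(w,I)$, where $w$ has length $k$ and $I$ is an open interval. Generation 0 consists of the empty history with $I=(h,2B)$. To form the children of $(w,I)$, delete the thresholds of $w$ from $I$. On each remaining component the rule selects a single control $u$. For each possible $y$, the image of that component under (4) is a child with history $wuy$. Cells with the same history have disjoint intervals.

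The cell $(w,I)$ has *weight* $q_w=\beta^kp(w)$, *length* $|I|$, and *mass* $q_w\nu_w(I)$. By (3) and (4), replacing a cell by its children preserves $\sum q_w|I|$ and $\sum q_w\nu_w(I)$, and does not increase $\sum q_wD_w(I)$. The same holds for the images of any subinterval of $I$. In every generation, therefore,

$$\sum q_w|I|\le2B,\qquad\sum q_w\nu_w(I)=\nu^*. \tag{6}$$

Let $S_j(\Delta)$ be the total mass of the cells of generation $j$ with length at least $\Delta$, and put

$$\bar S(\Delta)=\limsup_{k\to\infty}\frac1k\sum_{j<k}S_j(\Delta).$$

### 3.2 The Partially Observed Case

In this subsection we work in the random price model. We show that long cells carry at least half of $\nu^*$ on average, and also that they carry none of it. The main difficulty is that the histories visited by an optimal policy depend on the prices. The next lemma gives estimates that hold for all histories at once.

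**Lemma 2 (Rare Events).** For each $\epsilon>0$ there is a $p_\epsilon>0$ with the following property. For every $k$, every history $w$ of length $k$ and every $j<k$, let $E_j(w)$ be an event determined by the prices at times $j$ and later. Suppose its conditional probability, given the prices after time $j$, is at most $p_\epsilon$. Then almost surely, for all large $k$, at most $\epsilon k$ of these events occur for each $w$ of length $k$.

*Proof.* By successive conditioning, any specified $\lceil\epsilon k\rceil$ of the events for $w$ occur together with probability at most $p_\epsilon^{\epsilon k}$. The probability of a violation at length $k$ is thus at most $(2|U||Y|p_\epsilon^\epsilon)^k$. This is summable for small $p_\epsilon$. □

**Lemma 3 (Lower Bound for Long Cells).** There is a nonrandom $\Delta>0$ such that $\bar S(\Delta)\ge\nu^*/2$ almost surely.

*Proof.* For a history $w$ of length $k$, put

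$$z_j=\sum_{i=j}^{k-1}\beta^{i-j}\,[\,t_i(u_i)+d(w_i,u_i,y_{i+1})\,].$$

Call $w$ *active* if some cell with history $w$ contains a budget $b_k<B$. Only active histories carry mass. Tracing $b_k$ backward through (4) gives budgets

$$b_j=z_j+\beta^{k-j}b_k\in[0,B) \tag{7}$$

at which the rule selects $u_j$.

*Step 1. The active histories lie in a small set determined by rounded prices.* Choose $\epsilon>0$ so that, for large $k$,

$$\sum_{i\le2\epsilon k}\binom ki|U|^i\le\beta^{-k/16}. \tag{8}$$

Choose $\delta>0$ so that $\alpha/\delta$ is an integer and $\rho=\delta B$ satisfies $4\rho|U|/\alpha\le p_\epsilon$. Round all prices down to multiples of $\delta$, and mark quantities in the rounded model with a hat. At every history,

$$\hat F(u,b)\le F(u,b),\qquad F(u,b+\rho)\le\hat F(u,b)+\rho. \tag{9}$$

For each multiple $\hat\eta$ of $\beta^k$ in $[-2B,2B]$, define a reference control at every history as follows. Propagate $\hat\eta$ along the history by the rounded version of (4), obtaining $\hat b$, and take the first minimizer of $\hat F(\cdot,\hat b+2\rho)$.

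Let $W_k$ consist of the histories of length $k$ that, for some $\hat\eta$, depart from the reference control at most $2\epsilon k$ times. This set depends only on the rounded prices. Fixing $\hat\eta$, the times of departure and the controls used at those times determines a policy, under which the probabilities $p(w)$ sum to one. By (8), for large $k$,

$$\sum_{w\in W_k}q_w\le(4B+1)\,\beta^{-k/16}. \tag{10}$$

We claim that almost surely, for large $k$, every active $w$ belongs to $W_k$. Take $\hat\eta$ to be $\hat z_0$ rounded up to a multiple of $\beta^k$. By (7) it lies in $[-2B,2B]$. Consider a time $j$ with $\beta^{k-j}\le\delta$, and put $a=z_j+\rho$. Then

$$b_j\in[a-\rho,a],\qquad \hat b_j+2\rho\in[a,a+2\rho].$$

If the reference control at $w_j$ is $u'\ne u_j$, then (9) and the optimality of $u_j$ at $b_j$ give

$$F(u',a+3\rho)-\rho\le F(u_j,a)\le F(u',a-\rho),\qquad F(u_j,a)<\infty, \tag{11}$$

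where $F=F_{w_j}$.

For any history $w$, active or not, let $E_j(w)$ be the event that (11) holds for some $u'\ne u_j$. Neither $a$ nor $F(u_j,a)$ depends on $t=t_j(u')$. Let $\chi(t)$ denote $F(u',a)$ as a function of real $t$. It is nondecreasing, and strictly increasing where finite. By the translation property, (11) implies

$$\chi(t-3\rho)\le F(u_j,a)\le\chi(t+\rho).$$

This confines $t$ to an interval of length $4\rho$. Hence $E_j(w)$ has conditional probability at most $p_\epsilon$, and Lemma 2 applies. Only a bounded number of times $j$ have $\beta^{k-j}>\delta$, so the claim follows.

*Step 2. Along most of $W_k$, cells are often long.* Condition on all the rounded prices. The prices remain independent and are now uniform on intervals of length $\delta$.

For $w$ of length $k$ and $i<k$, let $n_i(w)$ count the integers $l\in[1,k]$ for which the rule at $w_i$ selects $u_i$ at some budget and another control at a larger budget, both in $[z_i,z_i+2\Delta\beta^l]$. This count depends only on the prices at times $i$ and later. The intervals are nested, so Lemma 1(b) shows that, given the later prices, $n_i\ge l$ has probability at most $2|U|\Delta\beta^l/\delta$.

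Choose $\Delta\le B$ so small that

$$1+\frac{2|U|\Delta}{\delta}\sum_{l\ge1}\beta^{l/2}\le\beta^{-1/16}.$$

The left side bounds the conditional expectation of $\beta^{-n_i/2}$. Successive conditioning and Markov's inequality now show that $\sum_in_i(w)\ge k/2$ has probability at most $\beta^{3k/16}$.

By (10), the sum of $q_w$ over the histories in $W_k$ with this property has expectation at most $(4B+1)\beta^{k/8}$. It therefore tends to zero almost surely. So does the mass of their cells, since the cells with history $w$ have total mass at most $Bq_w$.

Finally, take any other cell of generation $k$ with positive mass, and choose $b_k<B$ in it. For large $k$ its history has $\sum_in_i<k/2$. Suppose its ancestor in generation $j$ has length less than $\Delta$, where $\beta^{k-j}B\le\Delta$. The right endpoint of that ancestor is below $b_j+\Delta<2B$, so it is not an image of the initial endpoint $2B$.

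This endpoint must therefore be the image of a threshold of some $w_i$ with $i<j$. By (7), that threshold lies between $b_i$ and $z_i+2\Delta\beta^{j-i}$, strictly below the latter. Thus $l=j-i$ is counted in $n_i$. Distinct $j$ give distinct pairs $(i,l)$, so the cell has at least $k/2-O(1)$ ancestors of length at least $\Delta$. Conservation of mass completes the proof. □

The opposite estimate uses the Hellinger affinity, the classical test for singularity of measures [9].

**Lemma 4 (Upper Bound for Long Cells).** For each $\Delta>0$, we have $\bar S(\Delta)=0$ almost surely.

*Proof.* Call a cell *long* if $|I|\ge\Delta$. By (6), the long cells of one generation have total weight at most $2B/\Delta$.

*Step 1. Long cells become straight.* Given $\theta>0$, call $(w,I)$ *straight* if $V_w$ stays within $\theta$ of its chord on $I$. Here the chord joins the one-sided limits of $V_w$ at the ends of $I$. Let

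$$H_k=\sum q_w\sqrt{|I|\,D_w(I)},$$

summed over generation $k$. By the Cauchy–Schwarz inequality, $H_k$ decreases to a limit $H_\infty$.

Split the interval of a cell $(w,I)$ at a point $z$, into $I_1=I\cap(-\infty,z]$ and $I_2=I\setminus I_1$. Each descendant $n$ generations later is the image of a subinterval of $I$. Those whose subinterval contains $z$ have total weight at most $q_w\beta^n$, so they contribute at most $q_w\sqrt{|I|B\beta^n}$ to $H_{k+n}$. Apply Cauchy–Schwarz to the remaining descendants on each side of $z$. As $n\to\infty$, the contribution of all descendants is at most

$$q_w\Big[\sqrt{|I_1|D_w(I_1)}+\sqrt{|I_2|D_w(I_2)}\Big].$$

If the cell is not straight, we can choose $z$ so that $a=|I_1|/|I|$ and $v=D_w(I_1)/D_w(I)$ satisfy $|a-v|>\theta/D_w(I)$. The standard inequality

$$1-\sqrt{av}-\sqrt{(1-a)(1-v)}\ge\tfrac12(a-v)^2$$

shows that such a cell, if long, contributes at least $q_w\sqrt\Delta\,\theta^2/(2B^{3/2})$ to $H_k-H_\infty$. Hence the total weight of the long cells that are not straight tends to zero.

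*Step 2. Straight cells are rarely cut in the middle.* Fix $\epsilon>0$. Choose $\kappa\in(0,B]$ with

$$(\Delta-2\kappa)/\beta\ge\Delta/\sqrt\beta,\qquad 4B^2\kappa/\Delta^2\le\epsilon.$$

For an integer $Z\ge1$ put $\lambda=\kappa/(2Z+2)$. At a history $w$ of length $k$, a *$u$-block* is an interval $t_k(u)+[i\lambda,(i+1)\lambda]$, where $i$ is an integer with $-1\le i\lambda\le3B$. If $F_w(u,\cdot)$ is finite on a $u$-block $A$, let $\ell_A$ be the affine function that agrees with it at the ends of $A$.

Call $w$ *exceptional* if it has more than $Z$ thresholds, or if

$$\Big|\inf_{b\in A'}\,[F_w(u',b)-\ell_A(b)]\Big|\le(8Z+10)\,\theta \tag{12}$$

for some such $A$ and some $u'$-block $A'$ with $u'\ne u$.

Raising $t_k(u')$ by $\sigma$ translates the graph over $A'$ by $(\sigma,\sigma)$ and leaves $\ell_A$ fixed. Since $\ell_A$ is nonincreasing, the infimum in (12), if finite, rises by at least $\sigma$. For given block indices, (12) thus has conditional probability at most $2(8Z+10)\theta/\alpha$.

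Using Lemma 1(a), choose first $Z$ and then $\theta\le\epsilon\Delta/(4B)$ so that $w$ is exceptional with conditional probability at most $p_\epsilon$. By Lemma 2 and conservation of mass, the masses at exceptional histories in the first $k$ generations sum to at most $\epsilon kB$ for large $k$.

Suppose a straight cell $(w,I)$, with chord $\ell$, has a threshold $z$ at distance at least $\kappa$ from both ends. We show that $w$ is exceptional. We may assume that it has at most $Z$ thresholds. Then $(z-\kappa,z+\kappa)$ contains an interval of length $4\lambda$ on which the rule selects one control $u$, and this interval contains a $u$-block $A$.

At the ends of $A$ we have $|\ell_A-\ell|\le\theta$. Therefore $|\ell_A-\ell|\le(8Z+9)\theta$ throughout $(z-\kappa,z+\kappa)$. Within distance $\lambda$ of $z$ there is a budget $b$ at which the rule selects some $u'\ne u$. A $u'$-block $A'$ containing $b$ lies in $(z-\kappa,z+\kappa)$. On $A'$ we have $F_w(u',\cdot)\ge V_w\ge\ell-\theta$, while $F_w(u',b)=V_w(b)\le\ell(b)+\theta$. This gives (12).

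*Step 3. Mass moves to longer cells.* Consider a long straight cell whose history is not exceptional. After margins of length $\kappa$ are removed from both ends, its interval contains no threshold. The children arising from this central part have length at least $\Delta/\sqrt\beta$.

By straightness, the margins carry mass at most $2q_w(\kappa B/\Delta+\theta)$. Summed over the long cells of one generation, this is at most $2\epsilon$. Together with Steps 1 and 2, we obtain

$$\bar S(\Delta/\sqrt\beta)\ge\bar S(\Delta)-(2+B)\epsilon.$$

Let $\epsilon\to0$ along a sequence, and iterate. Almost surely, for every $n$,

$$\bar S(\Delta)\le\bar S(\Delta\beta^{-n/2})\le2B^2\beta^{n/2}/\Delta,$$

where the last inequality follows from (6). Thus $\bar S(\Delta)=0$. □

**Theorem 1 (Pure Jump Property).** Consider any finite, partially observed MDP and any $\beta\in(0,1)$. In the random price model, almost surely $V$ and all the functions $V_w$ are pure jump functions. In particular, $V'=0$ almost everywhere on $(h,\infty)$, and the range of $V$ has measure zero.

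*Proof.* Lemmas 3 and 4 give $\nu^*=0$. Their proofs use only the recursions and bounds of Section 2, so they apply with any history as the root. There are countably many histories. □

### 3.3 The Fully Observed, Time-Invariant Case

Now let the state be observed, including the initial state. Let $c_k=c$ take values in $[0,1]$, with no prices. Then $V_w$ and $h_w$ depend only on the current state, and we write $V(x,b)$ and $h(x)$. Let $L\ge1$ be the least number of steps in which some state can be revisited.

Here the behavior in Example 1 is prevented by the fact that both objectives measure the same observed cost. The counting inequality below is of Lasota–Yorke type [10]. The constant 1/2 enters as it does in the transversality arguments of [14].

**Theorem 2 (Time-Invariant Costs).** Consider the fully observed, time-invariant model.

(a) For any $\beta$, if the rule has finitely many thresholds at each state, then each $V(x,\cdot)$ is a pure jump function.

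(b) If $\beta^L<1/2$, the hypothesis of (a) holds for Lebesgue almost every $c$.

*Proof.* (a) Follow the rule from an initial budget $\eta$, and put $\tau_k=b_k-V(x_k,b_k)$. Equations (3) and (4) give

$$E[\tau_{k+1}\mid x_0,\dots,x_k]=\tau_k/\beta.$$

An expected cost cannot exceed the corresponding worst case, so $V(x_k,b_k)\le h(x_k)$. Hence $b_k-h(x_k)\le\tau_k\le b_k$.

Given $\delta>0$, choose an integer $r\ge1$ with $\delta\beta^{-r}\ge B$, and let $p_0$ be the least positive transition probability. Some successor always has $\tau_{k+1}\ge\tau_k/\beta$. Thus, if $b_k\ge h(x_k)+\delta$, then $b_{k+r}\ge B$ with conditional probability at least $p_0^r$. A budget that reaches $B$ never falls below it again. Summing separately over each residue class of $k$ modulo $r$, we obtain

$$\sum_k\Pr\{h(x_k)+\delta\le b_k<B\}\le r\,p_0^{-r}. \tag{13}$$

Let $e_k$ be the integral of the $k$th term over $\eta\in(h,2B)$. Then $e_k\to0$.

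Choose $n$ with $3\beta^n<1$. Let $\Gamma$ be the finite set of budgets that some sequence of fewer than $n$ updates (4) sends to a threshold. Take $\delta>0$ no larger than any distance between two points of $\Gamma$. For a cell $(w,I)$ put $I^-=I\cap(-\infty,B)$, and let $a_k$ be the total weight of the cells of generation $k$ with $I^-\ne\emptyset$.

The set $I^-\setminus\Gamma$ has at most $2+|I^-|/\delta$ components. None is cut during the next $n$ steps, and the descendants containing the images of one component have total weight $q_w\beta^n$. Moreover, separating the budgets below $h(x_k)+\delta$ from the others gives $\sum q_w|I^-|\le\delta a_k+e_k$. Therefore

$$a_{k+n}\le\beta^n\Big(2a_k+\frac1\delta\sum q_w|I^-|\Big)\le3\beta^na_k+\frac{e_k}{\delta}.$$

It follows that $a_k\to0$. By (6), $\nu^*\le Ba_k$, so $\nu^*=0$.

(b) Fix a state $x$, controls $u\ne u'$, and all costs except $t=c(x,u')$, which we let range over the line. As $t$ increases, $G_{u'}(\tau)$ increases at rate at least one. A trajectory that starts at $x$ with $u$ can pay $t$ only on its returns to $x$. Hence $G_u(\tau)$ increases at rate at most $\gamma=\beta^L/(1-\beta^L)<1$.

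The equation $G_u(\tau)=G_{u'}(\tau)$ therefore has a unique solution $t=\psi(\tau)$, and $\psi$ is Lipschitz with constant $1/(1-\gamma)$. By (5), for almost every $t$ the equation has finitely many solutions $\tau\in[-B,B]$. Fubini's theorem and a union over $x,u,u'$ complete the proof. □

Part (b) covers every fully observed model when $\beta<1/2$. For larger $\beta$, adjoining a clock to the state shows that it covers almost all costs of any fixed period $L$ with $\beta^L<1/2$.

## 4 Exact Finite Horizon Design

Theorem 4 of [7] truncates the horizon at a loss of $\epsilon$ in both objectives. The pure jump property gives two ways to truncate with no loss. Both take the solution of the minimax problem as given.

For each history $w$, fix a continuation attaining $h_w$. Let $M_N$ be the finite set of policies that use these continuations from time $N$ on. Replacing the tail of any policy in this way increases $J$ by at most $\beta^NB$. By (2), it does not increase $\bar J$.

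**Theorem 3 (Prescribed Performance).** Suppose $V$ is a pure jump function, as in Theorems 1 and 2. For almost every $m\ge\min_\mu J(\mu)$, the problem of minimizing $\bar J$ subject to $J\le m$ has an exact solution in $M_N$ for some finite $N$. In the fully observed, time-invariant case, this solution can be taken to have finite memory.

*Proof.* Almost every $m$ lies outside the range of $V$. Let $\eta$ be the optimal value for such an $m$. Then $V(\eta)\le m$, and hence $V(\eta)<m$. Take a policy attaining $V(\eta)$ and replace its tail at a time $N$ with $\beta^NB\le m-V(\eta)$. The new policy has $J\le m$ and $\bar J\le\eta$. In the fully observed, time-invariant case, the minimax continuation can be chosen stationary. □

Uniqueness of an optimal first decision is a classical condition for the existence of a finite planning horizon [2]. The next result gives one horizon that serves all budgets.

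**Theorem 4 (Uniform Planning Horizon).** In the random price model, the following holds almost surely. For each history $w$ there is an $N$ such that, for every budget $b\ge h_w$, optimizing over continuations in $M_N$ selects the optimal infinite horizon control at $w$.

*Proof.* Let $w$ have length $k$. For $N>k$, restriction to $M_N$ preserves the set on which $F_w(u,\cdot)$ is finite and raises its values by at most $\beta^{N-k}B$. It suffices to show, for $u\ne u'$, that $|F_w(u,b)-F_w(u',b)|$ is bounded away from zero where both terms are finite.

Fix all prices except $t=t_k(u')$. By Theorem 1 and (3), we may assume that both functions are pure jump functions. The closures $R_u,R_{u'}$ of their ranges are then null sets, since closing the range of a monotone function adds only countably many points. The set

$$A=\{\tau:G_u(\tau)-\tau\in R_u,\ \ G_{u'}(\tau)-\tau\in R_{u'}\}$$

does not depend on $t$. Almost everywhere on $A$ we have $G_u'=G_{u'}'=1$. With $\psi$ as in Lemma 1, formula (5) shows that $\psi(A)$ is null.

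If the difference is not bounded away from zero, there are budgets $b_n\le B$ converging to some $b$, along which both functions converge to the same $v$. The argument at the start of Section 3.1 gives $G_u(b_n-F_w(u,b_n))=b_n$, and likewise for $u'$. Hence $G_u(b-v)=G_{u'}(b-v)=b$. Thus $b-v\in A$ and $t\in\psi(A)$, an event of probability zero. □

The following example shows that the jumps can be dense, and that Theorem 3 fails if robustness is prescribed instead of performance.

**Example 2.** Let the state be observed, with $X=\{1,2,3\}$, $U=\{0,1\}$, $\beta=2/3$ and $\alpha=0.01$. The system starts in state 1, where $c(1,u)=0.6+0.1u$. It stays there with probability 1/2 and otherwise moves to state $2+u$. States 2 and 3 are absorbing, with base costs 0.5 and 0.

In the absorbing states the cheaper control is optimal. Let $u_k$ be the control used at time $k$ in state 1, and put $a_k=0.1+t_k(1)-t_k(0)\in[0.09,0.11]$. The worst trajectory remains in state 1, so

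$$\bar J=h+\sum_k\beta^ka_ku_k,\qquad J=\text{const}-\sum_k3^{-k}(0.5-a_k)u_k.$$

Each coefficient in the second sum exceeds the sum of all later ones. The optimal policy therefore takes $u_k=1$ whenever the budget allows. Each coefficient in the first sum is at most the sum of all later ones, so this policy uses the budget exactly for every $\eta\in[h,\,h+\sum_k\beta^ka_k]$.

Thus $V$ is strictly decreasing on that interval, and by Theorem 1 its jumps are almost surely dense there. For all but countably many of these $\eta$, the optimal sequence has infinitely many ones, and no policy in any $M_N$ is optimal.

## 5 Conclusion

With randomly perturbed, time-varying control prices, the mixed risk-neutral/minimax family almost surely gains all of its performance in jumps, for every finite partially observed model and every discount factor. Almost every performance target can then be met with optimal robustness by a finite horizon design followed by minimax control. For time-invariant costs, the pure jump property holds generically under full observation when $\beta^L<1/2$, and it can fail on an open set of costs under partial observation when $\beta\ge1/2$. We have not settled the remaining time-invariant cases.
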